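\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lO}{\lambda_{\mathrm{O}}}
\newcommand{\lB}{\lambda_{\mathrm{B}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Exact Price of a Low-Rate Reverse Link for Open Classes of Common-Output Two-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete-memoryless two-way channel without symmetry, Shannon's inner and outer bounds can separate already at the corner where one terminal sends at its highest rate and the other is idle. This paper studies the forward rate $\Delta(R)$ that must be given up to carry a small reverse rate $R$. The channels considered have a common output, positive transition probabilities, and a non-degenerate corner. An adaptive scheme is constructed that attains every slope allowed by the dependence balance condition linearized at the corner. As a result, Shannon's outer bound is tangent to the capacity region whenever one divergence inequality holds. This happens with probability tending to one for a random channel with a growing output alphabet. On another open set of channels, the slope is determined and lies strictly between those of Shannon's two bounds. Near a non-degenerate symmetric channel, it is shown that $\Delta(R)=\lambda R+(\rho+o(1))R/\ln(1/R)$ with explicit $\lambda$ and $\rho$. Finally, on an open set of binary channels, none of Shannon's $n$-letter inner bounds equals the capacity region.
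\end{abstract}

\section{Introduction}
In Shannon's two-way channel (TWC) \cite{shannon}, each input symbol both carries a message and shapes the channel seen by the opposite message. Shannon bounded the capacity region from inside using independent inputs and from outside using arbitrarily dependent inputs. Adapting the inputs to past outputs can beat the inner bound \cite{dueck,schalkwijk,han,sabag}, and the outer bound can be improved \cite{zbs,hw,gk}. The two lines of work have not met even for the binary multiplying channel, whose equal-rate capacity was recently placed between $0.6311$ and $0.6391$ bits \cite{gg}.

Exact results mostly concern channels for which adaptation is useless, such as the symmetric channels of \cite{shannon,wsal} and the classes solved in \cite{hw}. Weng, Alajaji, and Linder \cite{wal} asked what can be said cheaply when symmetry fails. They shifted Shannon's inner bound outward by two asymmetry parameters. The first one, $\alpha^*$, measures the rate lost because no single input distribution of terminal~1 suits every letter of terminal~2. Their bound does not tell whether such a loss must really be paid. Feedback could let terminal~1 match its input to the letter of terminal~2. However, if terminal~1 can foresee that letter, then the letter carries no information.

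In this paper, we resolve this conflict at the corner of the capacity region for several open classes of channels. Throughout, the two terminals observe the same output, all transition probabilities are positive, and the corner is non-degenerate (Definition~\ref{def:reg}). The main tool is a feedback strategy for terminal~1 that is \emph{exactly} capacity achieving while terminal~2 is idle, yet moves to a different input distribution when terminal~2 is active. Since its loss under idleness is zero, it can be run on a very large number of time intervals at once. Terminal~2 then signals by choosing one of them. We obtain the following results.
\begin{itemize}
\item Every slope allowed by the linearized dependence balance condition is achievable (Theorem~\ref{thm:inner}).
\item The best such slope is exact if a Lagrange multiplier is below an explicit threshold (Theorem~\ref{thm:slope}). When the multiplier is zero, Shannon's \emph{outer} bound is tangent to the capacity region. There is also an open set of channels whose exact slope differs from those of both of Shannon's bounds (Example~\ref{ex:between}).
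\item Under a matching condition, which holds near non-degenerate symmetric channels, the next term is also determined (Theorem~\ref{thm:second}). The penalty for a mismatched input is paid only once per $\ln(1/R)$ nats of reverse information.
\item On an open set of binary channels, Shannon's multi-letter expression for the capacity region is not attained at any finite length (Theorem~\ref{thm:finite} and Example~\ref{ex:binary}).
\end{itemize}
We are not aware of an earlier determination of this slope for an open set of channels on which adaptation improves it.

Several ingredients are borrowed. Pulse-position signaling and the role of divergence at low rates follow Verd\'u \cite{verdu}. Keeping the input independent of past outputs is the principle behind posterior matching \cite{sf}. Our converses analyze the bounds of Zhang, Berger, and Schalkwijk \cite{zbs} and of Hekstra and Willems \cite{hw} near the corner. What is new is the coding scheme that meets them.

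Section~II gives the model, the known bounds, and the quantities that describe the corner. Section~III presents the adaptive scheme. Section~IV contains the matching outer bounds and five examples. Section~V concludes the paper.

\section{Preliminaries}
Terminals~1 and~2 have finite input alphabets $\mathcal{X}_1$ and $\mathcal{X}_2$, each with at least two letters. Both observe the output $Y\in\mathcal{Y}$ of a memoryless channel $W$ with finite output alphabet. We write
\[
W_b(y|x)=\Pr\{Y=y\mid X_1=x,X_2=b\}
\]
and view $W_b$ as the forward channel selected by the letter $b$. In a code of length $n$, terminal $j$ sends $X_{j,i}=f_{j,i}(M_j,Y^{i-1})$ and decodes the other message from $(M_j,Y^n)$. The messages $M_1$ and $M_2$ are independent and uniform, with rates $R_1$ and $R_2$. The capacity region $\mathcal{C}$ is the closure of the set of rate pairs attainable with vanishing average error probability. It is convex.

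Rates are in nats, and $h$ is the binary entropy function. For an input distribution $P$ and a channel $V$, the output distribution is $PV$ and the mutual information is $\mathcal{I}(P,V)$. Let $C_b$ be the capacity of $W_b$ and let $I^*=\max_b C_b$. The point $(I^*,0)$ is the \emph{corner} of $\mathcal{C}$. Exchanging the terminals gives the corresponding results at the other corner.

\subsection{Capacity Inner and Outer Bounds}
Shannon's outer bound $\mathcal{C}_{\mathrm{O}}$ is the set of pairs with $R_1\le I(X_1;Y|X_2)$ and $R_2\le I(X_2;Y|X_1)$ for some $P_{X_1,X_2}$. We use three further known results.

\begin{proposition}[{\cite[Theorem 5]{shannon}}]\label{prop:shannon}
Let $U_1$ and $U_2$ be independent and finite-valued, and let $X_{j,i}$ be a function of $(U_j,Y^{i-1})$ for $i\le n$. Then
\[
\tfrac1n\big(I(U_1;Y^n|U_2),\,I(U_2;Y^n|U_1)\big)\in\mathcal{C}.
\]
If $\mathcal{C}_{\mathrm{I}}^{(n)}$ is the closed convex hull of these pairs, then $\mathcal{C}$ is the closure of $\bigcup_n\mathcal{C}_{\mathrm{I}}^{(n)}$.
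\end{proposition}

The region $\mathcal{C}_{\mathrm{I}}=\mathcal{C}_{\mathrm{I}}^{(1)}$ is Shannon's inner bound. In the next two statements, $T$ is finite-valued and $T\to(X_1,X_2)\to Y$ is a Markov chain.

\begin{proposition}[Dependence balance \cite{hw}]\label{prop:hw}
If $(R_1,R_2)\in\mathcal{C}$, then there is a distribution $P_{T,X_1,X_2}$ such that
\[
R_1\le I(X_1;Y|X_2,T),\qquad R_2\le I(X_2;Y|X_1,T),\qquad I(X_1;X_2|T)\le I(X_1;X_2|Y,T).
\]
\end{proposition}

\begin{proposition}[{\cite[Theorem 3]{zbs}}]\label{prop:zbs}
If $(R_1,R_2)\in\mathcal{C}$, then there is a distribution $P_TP_{X_1|T}P_{X_2|T}$ such that
\[
R_1\le I(X_1;Y|X_2,T),\qquad R_2\le\min\{H(X_2|T),\,I(X_2;Y|X_1)\}.
\]
\end{proposition}

\subsection{Channel Symmetry Properties}
By \cite[Theorem 1]{wsal}, we have $\mathcal{C}_{\mathrm{I}}=\mathcal{C}_{\mathrm{O}}$ under the following two conditions, labeled as in \cite{wal}:
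\begin{itemize}
\item[(a)] one input distribution achieves the capacity of every $W_b$;
\item[(b1)] for every distribution of $X_2$, the mutual information of the channel $b\mapsto W_b(\cdot|x)$ is the same for all $x$.
\end{itemize}
The failure of (a) is measured in \cite{wal} by $\alpha^*=\min_P\max_b\,[C_b-\mathcal{I}(P,W_b)]$.

\subsection{The Price of the Reverse Link}
\begin{definition}\label{def:reg}
The channel $W$ is \emph{regular} if, for some letter $0\in\mathcal{X}_2$ called the idle letter:
\begin{itemize}
\item[(r1)] $w=\min_{x,b,y}W_b(y|x)>0$;
\item[(r2)] $C_0=I^*$, the rows of $W_0$ are linearly independent, and the (then unique) capacity-achieving input $P^*$ of $W_0$ has full support;
\item[(r3)] $C_b<I^*$ for every $b$ in $\mathcal{B}=\mathcal{X}_2\setminus\{0\}$.
\end{itemize}
\end{definition}

Regular channels form an open set. For $|\mathcal{X}_1|=2$, every positive channel with a unique best letter is regular. We put
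\[
Q_0=P^*W_0,\qquad \omega=\min_yQ_0(y),\qquad \ell=\ln(1/w).
\]
Let $\kappa\ge0$ be the minimum over $x$ of the $L_1$ distance from $W_0(\cdot|x)$ to the convex hull of $\{W_b(\cdot|x):b\in\mathcal{B}\}$.

The forward rate given up for a reverse rate $R$, and the \emph{price} of the reverse link, are
\[
\Delta(R)=I^*-\max\{R_1:(R_1,R)\in\mathcal{C}\},\qquad \lambda^*=\lim_{R\downarrow0}\Delta(R)/R .
\]
The function $\Delta$ is convex and $\Delta(0)=0$. Hence $\lambda^*$ is the largest $\lambda$ for which $R_1+\lambda R_2\le I^*$ holds on $\mathcal{C}$, and
\begin{equation}\label{eq:chord}
\Delta(R)/R\le (I^*-R_1)/R_2\quad\text{whenever }(R_1,R_2)\in\mathcal{C}\text{ and }0<R\le R_2 .
\end{equation}

\begin{definition}\label{def:bal}
Let $d_b(x)=D(W_b(\cdot|x)\|W_0(\cdot|x))$. For a distribution $\nu$ on $\mathcal{X}_1\times\mathcal{B}$, let $(X,B)\sim\nu$ be the channel input, and set
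\[
a(\nu)=I^*-I(X;Y|B),\qquad d(\nu)=\E\,d_B(X),\qquad d_Y(\nu)=D(P_{Y|B}\|Q_0|P_B).
\]
We call $\nu$ \emph{balanced} if $d_Y(\nu)\le d(\nu)$, and \emph{strictly balanced} if $d_Y(\nu)<d(\nu)$. For a regular channel, with $a/0=\infty$, define
\[
\lO=\min_\nu\frac{a(\nu)}{d(\nu)},\qquad \lB=\min_{\nu\ \mathrm{balanced}}\frac{a(\nu)}{d(\nu)} .
\]
\end{definition}

Here $a$ is the forward rate lost per active symbol of terminal~2. The divergence $d$ measures how visible the activity is to terminal~1, and $d_Y$ measures how visible it is from the output alone. All three are continuous, $a$ and $d_Y$ are convex, and $d$ is linear with $0\le d\le\ell$. Thus $\lO$ and $\lB$ can be found by convex programming and bisection.

When $B=b$ and $X\sim q$, we write $a(q,b)$, $d(q,b)$, and $d_Y(q,b)$. The values at a general $\nu$ are averages of these over $b$, so $\lO$ is attained by a pair $(q,b)$. We call such a pair \emph{optimal}.

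\begin{lemma}\label{lem:id}
Let $W$ be regular and let $P_{X_1,X_2}$ be arbitrary. Let $p=\Pr\{X_2\ne0\}$, let $\nu$ be the input distribution given $X_2\neq0$, and let $Q'$ be the output distribution given $X_2=0$. Then
\begin{align}
I(X_1;Y|X_2)&=I^*-p\,a(\nu)-(1-p)D(Q'\|Q_0),\label{eq:i1}\\
I(X_2;Y|X_1)&=p\,d(\nu)-D(P_{Y|X_1}\|W_0|P_{X_1})\le p\,d(\nu)-\kappa^2p^2/2,\label{eq:i2}\\
I(X_2;Y)&\ge p\,d_Y(\nu)-D(P_Y\|Q_0).\label{eq:i3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $P^*$ has full support, $D(W_0(\cdot|x)\|Q_0)=I^*$ for all $x$. Hence $\mathcal{I}(P,W_0)=I^*-D(PW_0\|Q_0)$, which gives \eqref{eq:i1}. Expanding the other two mutual informations around $W_0(\cdot|x)$ and $Q_0$, respectively, gives the equality in \eqref{eq:i2} and, after dropping the term $X_2=0$, also \eqref{eq:i3}. Finally,
\[
\|P_{Y|X_1=x}-W_0(\cdot|x)\|_1\ge\kappa\Pr\{X_2\ne0|X_1=x\},
\]
so the inequalities of Pinsker and Jensen give the rest of \eqref{eq:i2}.
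\end{IEEEproof}

By \eqref{eq:i1} and \eqref{eq:i2}, we have $R_1+\lO R_2\le I^*$ on $\mathcal{C}_{\mathrm{O}}$, so that
\begin{equation}\label{eq:lo}
\lambda^*\ge\lO .
\end{equation}
Taking $Q'=Q_0$ and $p\to0$ shows that $\lO$ is exactly the price predicted by Shannon's outer bound.

\section{An Adaptive Scheme for the Corner}
A \emph{strategy} of length $n$ consists of a random sequence $B^n\in\mathcal{B}^n$, known to both terminals in advance, and a randomized rule by which terminal~1 draws its input $X_i$ given $(X^{i-1},Y^{i-1},B^n)$. Subscripts $0$ and $1$ mark probabilities, expectations, and informations when terminal~2 sends $0^n$ and $B^n$, respectively. The likelihood ratio between these two cases is
\[
\Lambda=\prod_{i=1}^n\frac{W_{B_i}(Y_i|X_i)}{W_0(Y_i|X_i)}\le e^{n\ell}.
\]

\begin{definition}
A strategy is \emph{idle-optimal} if $\mathbb{P}_0\{X_i=x\mid Y^{i-1},B^n\}=P^*(x)$ for all $i$ and $x$. Its \emph{active information} is $J=\sum_{i=1}^nI_1(X_i;Y_i|Y^{i-1},B^n)$.
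\end{definition}

\begin{lemma}\label{lem:ppm}
Assume (r1) and (r2). For every idle-optimal strategy and every integer $N\ge1$, there is $(R_1,R_2)\in\mathcal{C}$ with
\[
nN(I^*-R_1)=nI^*-J,\qquad nNR_2\ge\E_1\ln\Lambda-\E_1\ln(1+\Lambda/N).
\]
It is achieved by codes in which terminal~2 is active in a fraction $1/N$ of the time slots.
\end{lemma}
\begin{IEEEproof}
By time sharing, it suffices to treat a fixed $B^n$. Split $nN$ slots into $N$ intervals of length $n$. Terminal~1 runs an independent copy of its rule in each interval. The rule is a mixture of finitely many deterministic rules, so its randomness $U_1$ can be taken finite-valued. Terminal~2 picks an interval $U_2$ uniformly, sends $B^n$ there, and is idle elsewhere.

Given $U_2$, the intervals are independent. Each one contributes $\sum_iI(X_i;Y_i|Y^{i-1})$ to $I(U_1;Y^{nN}|U_2)$. This sum is $nI^*$ for an idle interval and $J$ for the active one.

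Let $\Lambda_g$ be the value of $\Lambda$ in interval $g$. Given $U_1$, the likelihood of the outputs under $U_2=g$ is $\Lambda_g$ times a factor that does not depend on $g$. Therefore
\[
I(U_2;Y^{nN}|U_1)=\E\ln\frac{\Lambda_{U_2}}{N^{-1}\sum_g\Lambda_g}\ge\E_1\ln\frac{\Lambda}{1+\Lambda/N},
\]
by Jensen's inequality over the idle intervals, for which $\E_0\Lambda=1$. Proposition~\ref{prop:shannon} completes the proof.
\end{IEEEproof}

The number $N$ will be exponential in $n$, so even a small loss in each idle interval would swamp the gain in the active one. This is why we require exact optimality.

Call $b\in\mathcal{B}$ \emph{factorizing} if $W_b(y|x)=r(y)W_0(y|x)$ for some function $r$. The log-sum inequality gives
\begin{equation}\label{eq:f1}
d_Y(P^*,b)\le d(P^*,b),\quad\text{with equality if and only if $b$ is factorizing.}
\end{equation}
If $b$ is factorizing, then $P^*W_b=rQ_0$, and hence
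\begin{equation}\label{eq:f2}
d_Y(q,b)-d(q,b)=D(qW_b\|P^*W_b)\ge0\quad\text{for all }q .
\end{equation}
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:strategy}
Assume (r1) and (r2), and let $\nu$ be strictly balanced. There is $K<\infty$ such that, for every $n$, some idle-optimal strategy of length $n$ satisfies
\[
J\ge(n-K)(I^*-a(\nu)),\qquad \E_1\ln\Lambda\ge(n-K)\,d(\nu).
\]
\end{lemma}
\begin{IEEEproof}
Write $\nu(x,b)=\nu_B(b)q_b(x)$, and let the $B_i$ be i.i.d.\ with distribution $\nu_B$. Fix $0<\theta<\min_xP^*(x)$, to be chosen small, and let $c=\ln(1/\theta)$.

\emph{The rule.} Terminal~1 keeps a score, starting from $S_0=0$. At time $i$, let
\[
F_i=\{S_{i-1}\ge c\},\qquad \theta_i=\mathbb{P}_0\{F_i\mid Y^{i-1},B^{i-1}\}.
\]
It draws $X_i$ from
\begin{equation}\label{eq:rule}
\pi_i=\begin{cases}q_{B_i},&\text{on }F_i,\\[2pt] (P^*-\theta_iq_{B_i})/(1-\theta_i),&\text{otherwise,}\end{cases}
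\end{equation}
and then sets
\[
S_i=S_{i-1}+\ln\frac{W_{B_i}(Y_i|X_i)\,Q_0(Y_i)}{W_0(Y_i|X_i)\,(\pi_iW_{B_i})(Y_i)} .
\]

\emph{The idle case.} We show by induction that $\theta_i\le\theta$, so that \eqref{eq:rule} is a probability distribution. We have $\theta_1=0$. Fix $B^n=b^n$ and suppose that $\theta_j\le\theta$ for all $j\le i$. Averaging the two lines of \eqref{eq:rule} with weights $\theta_j$ and $1-\theta_j$ shows that $X_j$ has distribution $P^*$ given $Y^{j-1}$ under $\mathbb{P}_0$. Thus $Y_1,\dots,Y_i$ are i.i.d.\ with distribution $Q_0$, and
\[
\mathbb{P}_0(x^i|y^i)=\prod_{j\le i}\frac{\pi_j(x_j)W_0(y_j|x_j)}{Q_0(y_j)} .
\]
It follows that, for every $y^i$,
\[
\E_0\big[e^{S_i}\,\big|\,Y^i=y^i\big]=\sum_{x^i}\prod_{j\le i}\frac{\pi_j(x_j)W_{b_j}(y_j|x_j)}{(\pi_jW_{b_j})(y_j)}=1 .
\]
For the last equality, sum over $x_i,x_{i-1},\dots,x_1$ in this order, noting that $\pi_j$ depends only on $(x^{j-1},y^{j-1})$. Markov's inequality now gives $\theta_{i+1}\le e^{-c}=\theta$. Hence the strategy is well defined and idle-optimal.

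\emph{The active case.} The increments of $S_i$ are at most $2\ell$ in absolute value. Under $\mathbb{P}_1$, the mean of $S_i-S_{i-1}$ given the past and $B_i$ is $d(\pi_i,B_i)-d_Y(\pi_i,B_i)$. We average over $B_i$, which is independent of the past.

On $F_i$, the average is $d(\nu)-d_Y(\nu)>0$. Off $F_i$, it converges uniformly as $\theta\to0$ to
\[
\sum_b\nu_B(b)\,[d(P^*,b)-d_Y(P^*,b)].
\]
Since $\nu$ is strictly balanced, \eqref{eq:f2} shows that $\nu_B$ charges a letter that is not factorizing. The last sum is therefore positive by \eqref{eq:f1}.

For small $\theta$, the conditional drift is thus at least some $\gamma>0$ at all times. Azuma's inequality yields
\[
\mathbb{P}_1\{S_i<c\}\le\exp\Big(-\frac{(\gamma i-c)^2}{32\,\ell^2 i}\Big)\quad\text{for }i>c/\gamma .
\]
Hence $\sum_i\mathbb{P}_1\{F_i^c\}\le K$ for a constant $K$ that does not depend on $n$.

Finally, $\mathcal{I}$ is nonnegative and concave in the input distribution, and $F_i$ is independent of $B_i$. Therefore
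\[
J\ge\sum_i\E_1\,\mathcal{I}(\pi_i,W_{B_i})\ge\sum_i\mathbb{P}_1\{F_i\}\,(I^*-a(\nu)).
\]
Likewise, $\E_1\ln\Lambda=\sum_i\E_1d_{B_i}(X_i)\ge\sum_i\mathbb{P}_1\{F_i\}\,d(\nu)$.
\end{IEEEproof}

\begin{theorem}\label{thm:inner}
Let $W$ be regular. If $\nu$ is strictly balanced, then as $R\to0$,
\begin{equation}\label{eq:ach}
\Delta(R)\le\frac{a(\nu)}{d(\nu)}R+O\Big(\frac{R}{\ln(1/R)}\Big).
\end{equation}
Moreover, $\lO\le\lambda^*\le\lB$.
\end{theorem}
\begin{IEEEproof}
Let $N=\lfloor d(\nu)/(2R)\rfloor$ and $n=\lfloor(\ln N)/\ell\rfloor$, so that $\Lambda\le N$. Lemmas~\ref{lem:ppm} and~\ref{lem:strategy} give a pair in $\mathcal{C}$ with
\begin{equation}\label{eq:pair}
N(I^*-R_1)\le a(\nu)+\frac{KI^*}{n},\qquad NR_2\ge d(\nu)-\frac{Kd(\nu)+\ln2}{n}.
\end{equation}
For small $R$ we have $R_2\ge R$, and \eqref{eq:chord} gives \eqref{eq:ach}.

By \eqref{eq:lo}, it remains to show that $\lambda^*\le\lB$. Let $\nu$ attain $\lB$. Suppose first that some $b$ is not factorizing. By \eqref{eq:f1} and convexity, mixing $\nu$ with any positive amount of $(P^*,b)$ gives a strictly balanced distribution. Then \eqref{eq:ach} and continuity give the claim.

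Suppose instead that all letters are factorizing. By \eqref{eq:f2}, we have $q_bW_0=Q_0$ whenever $\nu_B(b)>0$, so that $q_b=P^*$ by (r2). Drawing $X_i$ i.i.d.\ from $P^*$ then satisfies the conclusion of Lemma~\ref{lem:strategy} with $K=0$, and \eqref{eq:ach} follows as before.
\end{IEEEproof}

\begin{remark}\label{rem:tie}
The proof of \eqref{eq:ach} does not use (r3).
\end{remark}

\section{Matching Outer Bounds and Exact Results}

\subsection{The Exact Price}
\begin{theorem}\label{thm:slope}
Let $W$ be regular and put $\mu_0=\omega\lB\kappa^2/(4+\lB\kappa^2)$. Suppose that some $\mu\in[0,\mu_0]$ satisfies
\begin{equation}\label{eq:mult}
a(\nu)-\lB d(\nu)+\mu\,[d_Y(\nu)-d(\nu)]\ge0\quad\text{for all }\nu .
\end{equation}
Then $R_1+\lB R_2\le I^*$ on $\mathcal{C}$, and $\lambda^*=\lB$. In particular, if some optimal pair is balanced, then $\lambda^*=\lO$.
\end{theorem}
\begin{IEEEproof}
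Write $\lambda=\lB$. For an input distribution $P$, define
\[
\Phi(P)=I(X_1;Y|X_2)+\lambda I(X_2;Y|X_1)+\mu\,[I(X_1;X_2|Y)-I(X_1;X_2)].
\]
The bracket equals $I(X_2;Y|X_1)-I(X_2;Y)$. Let $u=\|Q'-Q_0\|_1$. Lemma~\ref{lem:id}, \eqref{eq:mult}, and Pinsker's inequality give
\[
\Phi(P)\le I^*-\tfrac12\big[(1-p)u^2+\lambda\kappa^2p^2\big]+\mu D(P_Y\|Q_0).
\]
If $\mu=0$, then $\Phi(P)\le I^*$. If $\mu>0$, then $\kappa>0$. Bounding the divergence by the $\chi^2$ distance and using the Cauchy--Schwarz inequality, we obtain
\[
D(P_Y\|Q_0)\le\frac{\|P_Y-Q_0\|_1^2}{2\omega}\le\frac{((1-p)u+2p)^2}{2\omega}\le\frac{(1-p)u^2+\lambda\kappa^2p^2}{2\mu_0}.
\]
So $\Phi(P)\le I^*$ in this case too.

Apply this bound to each $P_{X_1,X_2|T=t}$ in Proposition~\ref{prop:hw} and average over $T$. The averaged bracket is nonnegative, so $R_1+\lambda R_2\le I^*$. Together with Theorem~\ref{thm:inner}, this gives $\lambda^*=\lB$. If an optimal pair is balanced, then $\lB=\lO$ and \eqref{eq:mult} holds with $\mu=0$.
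\end{IEEEproof}

\begin{remark}
Since $d_Y(\nu)-d(\nu)=\E\ln[W_0(Y|X)/Q_0(Y)]-I(X;Y|B)$, every $\nu$ is strictly balanced if
\begin{equation}\label{eq:test}
\sum_yW_b(y|x)\ln\frac{W_0(y|x)}{Q_0(y)}<0\quad\text{for all }x\in\mathcal{X}_1,\ b\in\mathcal{B}.
\end{equation}
Once the idle letter and $Q_0$ are known, this test needs no optimization.
\end{remark}

Under \eqref{eq:test}, we also obtain the whole rate trade-off when terminal~2 has a low duty cycle. Let $\mathcal{C}(p)$ be the capacity region when terminal~2 may be active in at most a fraction $p$ of the slots. Let $\mathcal{A}$ be the set of $(u,r)$ such that $u\ge t\,a(\nu)$ and $0\le r\le t\,d(\nu)$ for some $\nu$ and some $t\in[0,1]$.

\begin{corollary}
Let $W$ be regular and satisfy \eqref{eq:test}. If $(I^*-pu,pr)\in\mathcal{C}(p)$, then $(u,r)\in\mathcal{A}$. Conversely, for each $(u,r)\in\mathcal{A}$, the region $\mathcal{C}(p)$ contains a pair $(I^*-pu-o(p),\,pr-o(p))$ as $p\to0$.
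\end{corollary}
\begin{IEEEproof}
Shannon's converse bounds the rates by the two conditional informations at the time-averaged input distribution, for which $\Pr\{X_2\ne0\}\le p$. So \eqref{eq:i1} and \eqref{eq:i2} give the first claim. For the second, use the pair \eqref{eq:pair} for a fraction $tpN$ of the time and the corner for the rest. Let $p\to0$ and then $N\to\infty$.
\end{IEEEproof}

\subsection{The Second-Order Term}
For $b\in\mathcal{X}_2$, including $b=0$, define
\[
\rho_b(P)=I^*-\mathcal{I}(P,W_b)-\lO\sum_xP(x)d_b(x)\ge0,\qquad \rho^*=\min_{b\in\mathcal{B}}\rho_b(P^*).
\]
The function $\rho_0$ vanishes only at $P^*$. The constant $\rho^*$ is the penalty for an active symbol that meets the unadapted input $P^*$, and it plays the role of $\alpha^*$ at the corner. Let $b_0$ attain $\rho^*$.

For an input distribution $\pi$, denote the posterior by $\pi^{b,y}(x)=\pi(x)W_b(y|x)/(\pi W_b)(y)$, and put
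\[
\tau(\pi,b)=\min_y\tfrac12\big\|\pi^{b,y}-(P^*)^{0,y}\big\|_1 .
\]

\begin{theorem}\label{thm:second}
Let $W$ be regular, and suppose that all optimal pairs have the same letter $b^*$. Then, as $R\to0$,
\begin{equation}\label{eq:second}
\Delta(R)\ge\lO R+(\rho^*+o(1))\frac{R}{\ln(1/R)} .
\end{equation}
Equality holds in \eqref{eq:second} if some optimal pair $(q,b^*)$ satisfies the matching condition
\begin{equation}\label{eq:match}
\max_x\Big|\frac{q(x)}{P^*(x)}-1\Big|<\min\{\tau(P^*,b_0),\,\tau(q,b^*)\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} By \eqref{eq:lo} we may assume $\rho^*>0$. Put $L=\Delta(R)-\lO R$. Suppose that $L\le\rho'R/\ln(1/R)$ along a sequence $R\to0$, for some $0<\rho'<\rho^*$. Fix $\rho''\in(\rho',\rho^*)$.

Apply Proposition~\ref{prop:zbs} to $(I^*-\Delta(R),R)$, and let $\pi_T$ be the distribution of $X_1$ given $T$. The inputs are independent given $T$. Together with \eqref{eq:i2}, this gives
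\[
\Delta(R)\ge\E\,[I^*-\mathcal{I}(\pi_T,W_{X_2})],\qquad R\le\E\,d_{X_2}(X_1).
\]
Hence $L\ge\E\,\rho_{X_2}(\pi_T)$. The first inequality and (r3) also give $\Pr\{X_2\ne0\}=O(R)$.

Let $G$ be the event that $\rho_b(\pi_T)>\rho''$ for all $b\in\mathcal{B}$. Off $G$, the distribution $\pi_T$ lies in a fixed compact set that excludes $P^*$. Also, $\rho_b$ has no zero when $b\notin\{0,b^*\}$. Thus there is a constant $\xi>0$ such that, off $G$, we have $\rho_b(\pi_T)\ge\xi$ for every $b\ne b^*$. Put
\[
u=\Pr\{G,\,X_2\ne0\},\qquad v=\Pr\{G^c,\,X_2\ne b^*\},\qquad m=\Pr\{G^c\}.
\]
Then $L\ge\rho''u+\xi v$. In particular $v=o(R)$, and $m\le v+\Pr\{X_2\neq0\}=O(R)$.

The event $G$ is determined by $T$. Fano's inequality on $G$ and on $G^c$, the concavity of $h$, and the bound $h(t)\le2\sqrt t$ give
\[
R\le H(X_2|T)\le h(u)+2\sqrt{mv}+(u+v)\ln|\mathcal{X}_2|\le\Big(\frac{\rho'}{\rho''}+o(1)\Big)R .
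\]
This contradiction proves \eqref{eq:second}.

\emph{Upper bound.} We use an elementary case of Blackwell's comparison of pairs of distributions \cite{blackwell}. Let $\phi$ and $\psi$ be distributions on $\mathcal{X}_1$, let $A=\{x:\psi(x)>\phi(x)\}$, and let $\tau=\psi(A)-\phi(A)=\frac12\|\psi-\phi\|_1$. If $\tau$ exceeds the left side of \eqref{eq:match}, then
\[
M(x'|x)=P^*(x')+\frac{\mathbf{1}_A(x)-\phi(A)}{\tau}\,\big(q(x')-P^*(x')\big)
\]
is a positive stochastic matrix with $\phi M=P^*$ and $\psi M=q$.

Let $B^n=(b_0,b^*,\dots,b^*)$ and $X_1\sim P^*$. Given $Y_i=y$, draw $X_{i+1}$ from $M(\cdot|X_i)$. Here $M$ is built from $\phi=(P^*)^{0,y}$, with $\psi=(P^*)^{b_0,y}$ for $i=1$ and $\psi=q^{b^*,y}$ for $i\ge2$. By induction, the distribution of $X_{i+1}$ given $Y^i$ is $P^*$ under $\mathbb{P}_0$ and $q$ under $\mathbb{P}_1$. So the strategy is idle-optimal. With $d^*=d(q,b^*)$, we have
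\[
\E_1\ln\Lambda=d(P^*,b_0)+(n-1)d^*,\qquad nI^*-J=a(P^*,b_0)+(n-1)a(q,b^*)=\rho^*+\lO\E_1\ln\Lambda .
\]

Fix $\eta>0$, and take $N=\lfloor d^*/(2R)\rfloor$ and $n=\lfloor(\ln N)/(d^*+2\eta)\rfloor$. Under $\mathbb{P}_1$, the pairs $(X_i,Y_i)$, $i\ge2$, form a stationary finite Markov chain with positive transition probabilities. Hence the event $\ln\Lambda>n(d^*+\eta)$ has exponentially small probability \cite[Section 3.1]{dz}. On this event $\ln(1+\Lambda/N)\le\ln2+n\ell$, and off it $\ln(1+\Lambda/N)\le e^{-\eta n}$. Thus $\E_1\ln(1+\Lambda/N)\to0$.

The pair in Lemma~\ref{lem:ppm} therefore has $R_2\ge R$ for small $R$, and \eqref{eq:chord} gives
\[
\frac{\Delta(R)}{R}\le\lO+\frac{\rho^*+o(1)}{nd^*}=\lO+\frac{d^*+2\eta}{d^*}\cdot\frac{\rho^*+o(1)}{\ln(1/R)} .
\]
Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:theta}
Suppose that $b^*$ is unique, $\rho^*>0$, and some optimal pair is strictly balanced. Even without \eqref{eq:match}, the bounds \eqref{eq:ach} and \eqref{eq:second} show that $\Delta(R)-\lO R=\Theta(R/\ln(1/R))$.
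\end{remark}

We now turn to nearly symmetric channels, the regime considered in \cite{wal}.

\begin{corollary}\label{cor:sym}
Let $\bar W$ be a regular channel that satisfies (a) and (b1). Suppose that it is non-degenerate in the following sense: every $\bar W_b$ has linearly independent rows, all optimal pairs have the same letter, and $\bar W_b(y|x)/\bar W_0(y|x)$ is non-constant in $x$ for every $y$ and every $b\in\mathcal{B}$. Then every common-output channel in a neighborhood of $\bar W$ satisfies
\[
\Delta(R)=\lO R+(\rho^*+o(1))\frac{R}{\ln(1/R)} .
\]
\end{corollary}
\begin{IEEEproof}
Let $X_2$ equal $b$ with probability $p$ and $0$ otherwise. The derivative at $p=0$ of the mutual information in (b1) is $d_b(x)$. So $d_b(x)$ does not depend on $x$ for $\bar W$. By (a) and the independence of the rows, $(P^*,b^*)$ is then the only optimal pair of $\bar W$.

By compactness, the optimal pairs of nearby channels have the letter $b^*$, and the left side of \eqref{eq:match} tends to zero as $W\to\bar W$. The condition on the ratios says that $\tau(P^*,b)>0$ at $\bar W$ for all $b\in\mathcal{B}$. Hence the right side of \eqref{eq:match} stays bounded away from zero, and Theorem~\ref{thm:second} applies.
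\end{IEEEproof}

\subsection{Finite-Letter Inner Bounds}
The strategies above grow longer as $R\to0$. The next result shows that this is unavoidable.

\begin{theorem}\label{thm:finite}
Let $W$ be regular with $\kappa>0$ and $\rho^*>0$. Put
\[
\zeta=\min_{P,\,b\in\mathcal{B}}[\rho_0(P)+\rho_b(P)],\qquad c_n=\frac{\min\{\zeta,\ \frac12\lO\kappa^2(w/2)^{2n}\}}{n\ell}.
\]
Then $c_n>0$, and $R_1+(\lO+c_n)R_2\le I^*$ on $\mathcal{C}_{\mathrm{I}}^{(n)}$. If, in addition, $\lambda^*=\lO$, then $\mathcal{C}_{\mathrm{I}}^{(n)}\ne\mathcal{C}$ for every $n$.
\end{theorem}
\begin{IEEEproof}
We have $\zeta>0$ because $\rho_0$ vanishes only at $P^*$, and $\lO>0$ by (r3). In the setting of Proposition~\ref{prop:shannon}, let $J_1=I(U_1;Y^n|U_2)$, $J_2=I(U_2;Y^n|U_1)$, and $Z_i=(X_2^{i-1},Y^{i-1})$. The joint distribution of $(U_1,U_2,Z_i)$ is a function of $(u_1,z_i)$ times a function of $(u_2,z_i)$. So $X_{1,i}$ and $X_{2,i}$ are independent given $Z_i$. The chain rule gives
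\[
J_1\le\sum_iI(X_{1,i};Y_i|X_{2,i},Z_i),\qquad J_2\le\sum_iI(X_{2,i};Y_i|X_{1,i}).
\]
Put $t_i=\Pr\{X_{2,i}\ne0|Z_i\}$ and $p_i=\E\,t_i$. By \eqref{eq:i2} and the definition of $\zeta$,
\[
L:=nI^*-J_1-\lO J_2\ge\sum_i\Big(\zeta\,\E\min\{t_i,1-t_i\}+\tfrac12\lO\kappa^2p_i^2\Big).
\]
Also by \eqref{eq:i2}, $J_2\le n\ell\Pr\{X_2^n\ne0^n\}$.

If $t_i\le1/2$ on every history of the form $Z_i=(0^{i-1},y^{i-1})$, then summing over the first active slot gives $L\ge\zeta\Pr\{X_2^n\ne0^n\}$. Otherwise, take the least $i$ for which such a history has $t_i>1/2$. That history has probability at least $(w/2)^{i-1}$, so $p_i\ge(w/2)^n$. In both cases $L\ge c_nJ_2$, and this linear inequality passes to the closed convex hull.
\end{IEEEproof}

\subsection{Examples}
\begin{example}[An overwriting pulse]
Let $\mathcal{X}_2=\{0,1\}$. Let $W_0$ be the binary symmetric channel (BSC) with crossover probability $0.1$, and let both rows of $W_1$ equal $(0.3,0.7)$. Then $a\equiv I^*\approx0.3681$, $d_1(0)\approx1.0326$, $d_1(1)\approx0.1537$, and $d_Y\approx0.0823$ for every $\nu$. The optimal pair puts all mass on $x=0$ and is strictly balanced, so
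\[
\lambda^*=I^*/d_1(0)\approx0.356 .
\]
Sending rare pulses against the fixed input $P^*$ would cost $I^*/d(P^*,1)\approx0.621$ forward nats per reverse nat. Remark~\ref{rem:theta} and Theorem~\ref{thm:finite} both apply.
\end{example}

\begin{example}[Random channels]
Fix the input alphabets, and draw the rows $W_b(\cdot|x)$ independently and uniformly from the simplex. With probability tending to one as $|\mathcal{Y}|\to\infty$, the channel is regular and satisfies \eqref{eq:test}, so that $\lambda^*=\lO$.

To see this, note first that (r1) holds almost surely, and so does the independence of the rows once $|\mathcal{Y}|\ge|\mathcal{X}_1|$. The same is true of (r3), since capacity is convex in the channel and its positive level sets are therefore null.

Now write each row as a normalized vector of i.i.d.\ unit exponentials, and let $(E_x)_{x\in\mathcal{X}_1}$ be i.i.d.\ unit exponentials. By the law of large numbers,
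\[
\mathcal{I}(P,W_b)\to\E\sum_xP(x)E_x\ln\frac{E_x}{\sum_{x'}P(x')E_{x'}} .
\]
The limit is symmetric and strictly concave in $P$. By concavity, the optimal input of every $W_b$ tends to the uniform distribution. Whichever letter is idle, the left side of \eqref{eq:test} then tends to $\E\ln E_x-\E\ln\bar E$, where $\bar E$ is the average of the $E_x$. This limit is negative by Jensen's inequality.
\end{example}

\begin{example}[Nearly symmetric binary channels]\label{ex:binary}
Let $\bar W_0$ and $\bar W_1$ be BSCs with crossover probabilities $0<\epsilon_0<1/2<\epsilon_1<1-\epsilon_0$. This channel satisfies the hypotheses of Corollary~\ref{cor:sym}. Add a small number $s$ to both $\bar W_1(1|0)$ and $\bar W_1(1|1)$, and subtract it from the other two entries. The input $P^*$ stays uniform.

If $\rho^*=0$, then $P^*$ minimizes $\rho_1$, so that $f(x)=D(W_1(\cdot|x)\|P^*W_1)+\lO d_1(x)$ is constant. With $\beta_b=1-2\epsilon_b$, however,
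\[
f(0)-f(1)=4s\big[\beta_1-\artanh\beta_1+\lO(\artanh\beta_0-\artanh\beta_1)\big]+O(s^2).
\]
The bracket is positive because $\beta_1<0<\beta_0$. Hence $\rho^*>0$ for small $s\ne0$.

By continuity, there is an open set of channels with binary inputs and a binary output on which $\rho^*>0$, $\kappa>0$, and the expansion of Corollary~\ref{cor:sym} holds. On this set, Theorem~\ref{thm:finite} gives $\mathcal{C}_{\mathrm{I}}^{(n)}\ne\mathcal{C}$ for all $n$.
\end{example}

\begin{example}[A price strictly between Shannon's bounds]\label{ex:between}
Let the inputs be binary and let $Y=(A,Y',Y'')$. Given the inputs $(x,b)$, the bit $A$ is Bernoulli$(s_b)$, where $0<s_0<s_1<1$, and $Y'\sim V_A(\cdot|x)$. Here $V_0$ is the BSC with crossover probability $0.1$, and $V_1$ has rows $(0.8,0.2)$ and $(0.5,0.5)$. Independently, $Y''$ is $x\oplus b$ passed through a BSC with crossover probability $t\in(0,1/2]$.

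The channel $V_1$ is $V_0$ followed by a positive matrix, so $C_1<C_0$. Thus the TWC is regular, and $\kappa>0$. Moreover, $d_1(x)$ does not depend on $x$. The unique optimal pair is therefore $(q,1)$, where $q$ is the capacity-achieving input of $W_1$, which has full support. Let $g(t)=d_Y(q,1)-d(q,1)$, a continuous function of $t$.

At $t=1/2$, the letter $1$ is factorizing. We also have $q\ne P^*$. Indeed, a common maximizer of two different mixtures of $\mathcal{I}(\cdot,V_0)$ and $\mathcal{I}(\cdot,V_1)$ would maximize both, and the uniform input is not optimal for $V_1$. So $g(1/2)>0$ by \eqref{eq:f2}. As $t\to0$, we have $d\to\infty$, while $P^*$ tends to the uniform distribution and $d_Y\le\ln(1/\omega)$ stays bounded. Hence $g$ has a largest zero $t_0<1/2$.

Let $\bar W$ be the channel at $t_0$, with optimal pair $(\bar q,1)$. For $\bar W$, the pair $(P^*,1)$ is strictly balanced by \eqref{eq:f1}. So $P^*\ne\bar q$ and $\rho^*>0$. Put $q_\eta=(1-\eta)\bar q+\eta P^*$. By convexity, $(d-d_Y)(q_\eta,1)\ge c\eta$ for some $c>0$. Also $\rho_1(q_\eta)=O(\eta^2)$, because $\bar q$ is an interior zero of the smooth nonnegative function $\rho_1$.

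Now let $W\to\bar W$ through arbitrary channels on these alphabets. Each $(q_\eta,1)$ is eventually strictly balanced, so $\lB(W)\to\lO(\bar W)$. By Slater's condition, a multiplier $\mu\ge0$ satisfying \eqref{eq:mult} exists. Evaluating \eqref{eq:mult} at $(q_\eta,1)$ gives $\limsup\mu=O(\eta)$ for every small $\eta$, so $\mu\to0$. Meanwhile, $\mu_0$ and the constant $c_1$ of Theorem~\ref{thm:finite} tend to positive limits. Theorem~\ref{thm:slope} thus gives $\lambda^*=\lB<\lO+c_1$ in a neighborhood of $\bar W$.

In this neighborhood, the channels whose unique optimal pair is not balanced form an open set. It contains the channels with $t$ slightly above $t_0$. On this set,
\[
\lO<\lambda^*=\lB<\lO+c_1,
\]
whereas the price on $\mathcal{C}_{\mathrm{I}}$ is at least $\lO+c_1$.
\end{example}

\begin{example}[A reverse link of price zero]
Let the inputs be binary and let $W_b(y|x)=V(y|x\oplus b)$, where $V$ is positive, has distinct rows, and has a non-uniform optimal input. Then (r1) and (r2) hold, $C_0=C_1$, and $\alpha^*>0$.

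For independent inputs with $p=\Pr\{X_2=1\}$, the forward loss is at least $\alpha^*\min\{p,1-p\}$ and the reverse rate is at most $\ell\min\{p,1-p\}$. So the price on $\mathcal{C}_{\mathrm{I}}$ is at least $\alpha^*/\ell$.

In contrast, $q(x)=P^*(x\oplus1)$ has $a(q,1)=d_Y(q,1)=0<d(q,1)$, and Remark~\ref{rem:tie} gives $\Delta(R)=O(R/\ln(1/R))$. Proposition~\ref{prop:zbs} and the concavity of $h$ give $R\le h(\Delta(R)/\alpha^*)$ for small $R$. Hence $\Delta(R)=\Theta(R/\ln(1/R))$. For a given small forward loss, adaptation multiplies the reverse rate by a factor that is unbounded as the loss tends to zero.
\end{example}

\section{Conclusions}
A feedback strategy was constructed that adapts to the other terminal while losing nothing when that terminal is idle. For regular common-output channels, it determines the slope of the capacity region at the corner under the multiplier condition of Theorem~\ref{thm:slope}. A second strategy determines the logarithmic correction under the conditions of Theorem~\ref{thm:second}. When the multiplier is large, we have shown only that $\lO\le\lambda^*\le\lB$. That case remains open, as do the boundary away from the corners, channels with zero transition probabilities, and channels with separate outputs.

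\end{document}
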